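# The exact cost of improving bias in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constant $b_q$ in the bias $b_qh^q+o(h^q)$ of an order $q$ kernel density estimator is known to be reducible at bounded variance. We determine what multiplying it by $\theta\in[0,1)$ costs at the least favourable square integrable density. Kernels are nonrandom and are compared by their mean integrated squared errors at the best bandwidths.

Let the original kernel be bounded and continuous, with $2q+2$ absolute moments and a Fourier transform in $[0,1)$ off the origin. Among replacements with the same variance constant and support in $[-R,R]$, the least large-sample relative loss is asymptotic to $(1-\theta)\Gamma R^{-q-1}$ as $R\to\infty$, with an explicit $\Gamma$. For a Gram–Charlier kernel, replaced by a Gaussian times a polynomial of degree at most $N\to\infty$, it is asymptotic to $(1-\theta)\Gamma\{(q+1)\log N/(2N^2)\}^{(q+1)/2}$. For Epanechnikov-type kernels there is no loss: a polynomial multiplier of finite degree makes $b_q$ arbitrarily small or zero without increasing the minimal error for any square integrable density or any sample size.

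*Keywords:* density estimation, bias, higher order kernel, mean integrated squared error, extremal problem

*MSC:* 62G07, 62G20, 30D15

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R$. All densities below are square integrable. A kernel is a real function $K\in L_1\cap L_2$ with $\int K=1$, and it defines the estimator

$$f_h(x,K)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad h>0.$$

Put $\alpha_j(K)=\int x^jK$, $\beta_j(K)=\int|x^jK|$ and $v(K)=\int K^2$. The kernel has order $q$ if $\beta_q(K)<\infty$, $\alpha_1(K)=\dots=\alpha_{q-1}(K)=0$ and $\alpha_q(K)\ne0$. When $f$ and $f^{(q)}$ are bounded and continuous, one has, as $h\to0$,

$$Ef_h(x,K)-f(x)=\frac{f^{(q)}(x)}{q!}(-h)^q\alpha_q(K)+o(h^q),\qquad \operatorname{var}f_h(x,K)=\frac{f(x)v(K)+o(1)}{nh}. \tag{1}$$

[Mynbaev et al., 2014, Theorem 2] showed that multiplication by a polynomial of degree $q$ makes $\alpha_q$ arbitrarily small while $v$ stays bounded, and called this a free-lunch effect. Their theorem concerns a fixed smooth density as $h\to0$. It leaves open whether the new kernel is worse than the old one at other densities, or at a given sample size.

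We answer this question for the mean integrated squared error. Let

$$M_n(K,h,f)=E\int\big(f_h(x,K)-f(x)\big)^2dx,\qquad M_n^*(K,f)=\inf_{h>0}M_n(K,h,f),$$

and define the *cost* of replacing $K$ by $L$ as

$$\rho(L,K)=\sup_f\ \limsup_{n\to\infty}\frac{M_n^*(L,f)}{M_n^*(K,f)}-1. \tag{2}$$

No smoothness of $f$ is assumed, and rescaling either kernel does not change $\rho$.

The two kernel families examined by Mynbaev et al. turn out to behave differently. For Gram–Charlier kernels the cost of reducing the bias constant is always positive. It can be made arbitrarily small by raising the degree of the multiplier, and we find the optimal rate and constant. For Epanechnikov-type kernels a multiplier of finite degree removes the cost altogether, for every $n\ge1$.

Section 2 states the results, Section 3 checks their assumptions for the two families, and Section 4 gives the proofs.

## 2. Main results

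Gains from bias reduction at smooth densities are well documented. See [Tsybakov, 2009, Section 1.2.4] for the fixed-density effect, [Mynbaev & Martins-Filho, 2017] for bandwidth-dependent kernels with $L_1$ bias $o(h^q)$, and [Chacón et al., 2007, Glad et al., 2007] for kernels of infinite order. The exact calculations of [Marron & Wand, 1992] show that such gains may require very large samples. The criterion closest to (2) that we know of is due to [Hansen, 2005], who chose the kernel order by numerically minimizing the maximal regret over two-component normal mixtures.

Comparison over all densities goes back to [Cline, 1988], who characterized admissible kernels by the condition that their Fourier transform lies in $[0,1]$. That result does not quantify the loss from modifying an admissible kernel. Nor does it provide a dominating kernel with prescribed moments or of polynomial form.

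Write $\hat g(t)=\int e^{itx}g(x)dx$, $k=\hat K$ and $l=\hat L$. For $K$ of order $q$ and $0\le\theta<1$, let $\mathcal L_\theta$ be the set of kernels $L$ with $\beta_q(L)<\infty$ and

$$\alpha_1(L)=\dots=\alpha_{q-1}(L)=0,\qquad|\alpha_q(L)|\le\theta|\alpha_q(K)|,\qquad v(L)=v(K).$$

The last equation fixes the scale of $L$. Passing from $K$ to $L\in\mathcal L_\theta$ leaves the leading variance term in (1) unchanged and multiplies the size of the leading bias term by at most $\theta$. In this language, Mynbaev et al. showed that $\mathcal L_\theta$ contains a rescaled kernel of their type for every $\theta>0$. We minimize the cost over natural subsets of $\mathcal L_\theta$.

**Condition A.** $K$ is a bounded continuous kernel of order $q$, $\beta_{2q+2}(K)<\infty$, and $0\le k(t)<1$ for $t\neq0$.

Under this condition $K$ and $q$ are even and $\int k=2\pi K(0)\in(0,\infty)$. Put

$$\Gamma(K)=\frac{2\,(q+1)!}{((q/2)!)^2}\,\frac{|\alpha_q(K)|}{K(0)}.$$

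**Theorem 1.** *Let $K$ satisfy Condition A and let $0\le\theta<1$. Then $\rho(L,K)>0$ for every $L\in\mathcal L_\theta$, and as $R\to\infty$*

$$\inf\{\rho(L,K):L\in\mathcal L_\theta,\ \operatorname{supp}L\subset[-R,R]\}\sim\frac{(1-\theta)\Gamma(K)}{R^{q+1}}.$$

*The same holds if $L$ is restricted to the form $P(x)(b^2-x^2)_+$ with $P$ a polynomial and $0<b\le R$.*

Let $\varphi$ be the standard normal density. The Gram–Charlier kernel of even order $q$ is the product of $\varphi$ and a polynomial of degree $q-2$ determined by

$$k(t)=e^{-t^2/2}\sum_{0\le j<q/2}\frac{(t^2/2)^j}{j!}. \tag{3}$$

Denote by $\mathcal G_N$ the set of functions $P(x)\varphi(x/\sigma)$ with $\deg P\le N$ and $\sigma>0$.

**Theorem 2.** *Let $K$ be the Gram–Charlier kernel of even order $q$ and let $0\le\theta<1$. As $N\to\infty$,*

$$\inf\{\rho(L,K):L\in\mathcal L_\theta\cap\mathcal G_N\}\sim(1-\theta)\,\Gamma(K)\left(\frac{(q+1)\log N}{2N^2}\right)^{(q+1)/2}.$$

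**Remark 1.** The Gaussian-based kernels of Mynbaev et al. correspond to $N=q$. The infimum in Theorem 2 is nonincreasing in $N$, so it is positive for every $N$. Thus their construction has a cost bounded away from zero for each fixed $\theta$, and higher degrees give the same bias reduction at an arbitrarily small cost.

**Remark 2.** The lower bounds use bounded densities that do not vary with $n$. The upper bounds are uniform in $f$, by Lemma 1 below. Hence Theorems 1 and 2 also hold with $\sup_f$ and $\limsup_n$ interchanged in (2). The lower bounds concern nonrandom kernels. They do not apply to nonlinear procedures such as the blockwise Stein estimator of [Rigollet, 2006].

When $k$ takes negative values, the cost can vanish even in finite samples.

**Theorem 3.** *Let $K$ be an even, compactly supported kernel of order $q$ that is absolutely continuous on $\mathbb R$, with $K'$ of bounded variation. Suppose that*

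$$k(t)<1\ \text{ for }t\ne0,\qquad\min_tk(t)<0,\qquad v(K)<2K(0). \tag{4}$$

*Let $0\le\theta<1$ and let $p\ge q$ be an integer. Then there are a kernel $L(x)=P(x)(R^2-x^2)_+$, with $P$ an even polynomial, and a random variable $S$ with values in $(0,1]$ such that*

$$\alpha_j(L)=\theta\alpha_j(K)\quad(1\le j\le p),\qquad v(L)<v(K), \tag{5}$$

*and*

$$E\,M_n(L,Sh,f)<M_n(K,h,f)\quad\text{for all }n\ge1,\ h>0\text{ and }f. \tag{6}$$

*In particular, $M_n^*(L,f)\le M_n^*(K,f)$ for all $n$ and $f$.*

**Remark 3.** By (5), every term in the Taylor expansion of the bias up to order $p$ is multiplied by $\theta$. With $\theta=0$, the Epanechnikov kernel is therefore dominated by polynomial kernels of arbitrarily high order. The kernel $L$ and the law of $S$ depend only on $K$, $\theta$ and $p$. We do not estimate the degree of $P$. The last inequality in (4) is familiar from bandwidth selection [Stone, 1984].

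## 3. Kernel families

### 3.1. Gram–Charlier kernels

Formula (3) gives Condition A. Here $|\alpha_q(K)|=(q-1)!!$ and $K(0)=\varphi(0)(q-1)!!/(q-2)!!$, so $\Gamma(K)/\sqrt{2\pi}$ equals $12$, $120$ and $2240$ for $q=2,4,6$. For example, the least cost of removing the $h^2$ term from the bias of the Gaussian kernel within $\mathcal G_N$ is asymptotic to

$$18\sqrt{3\pi}\,(\log N)^{3/2}N^{-3}.$$

### 3.2. Epanechnikov-type kernels

The Epanechnikov-type kernel $K$ of even order $q$ is zero outside $[-1,1]$. On $[-1,1]$ it is an even polynomial of degree $q$ vanishing at $\pm1$. To apply Theorem 3 we only need to check (4).

The odd polynomial $xK(x)$ vanishes at $1$ and is orthogonal to all polynomials of degree at most $q-2$. It is therefore a nonzero multiple of the difference of Legendre polynomials $P_{q+1}-P_{q-1}$. Taking Fourier transforms shows that $1-k(t)$ is a nonzero multiple of

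$$\int_0^tu^{-3/2}J_{q+1/2}(u)\,du,\qquad t>0,$$

where $J_\nu$ is the Bessel function. By [Cooke, 1937], $\int_0^tJ_\nu>0$ for $t>0$ and $\nu>-1$. Integration by parts then shows that the displayed integral is positive. Since $1-k(t)\to1$ as $t\to\infty$, we get $k(t)<1$ for $t\neq0$.

Next, $k(t)=2K'(1-)t^{-2}\cos t+O(t^{-3})$. Here $K'(1-)\ne0$ because $(P_{q+1}-P_{q-1})'=(2q+1)P_q$. So $k$ takes negative values.

Finally, let $a_q$ be the leading coefficient of $K$. The moment conditions give $v(K)=K(0)+a_q\alpha_q(K)$ and $-v(K)/2=\int xK'K=qa_q\alpha_q(K)$. Hence $v(K)=2qK(0)/(2q+1)<2K(0)$.

## 4. Proofs

The letters $c,C$ stand for positive constants that may change from line to line. We use the formula of [Watson & Leadbetter, 1963],

$$2\pi M_n(K,h,f)=\int|1-k(ht)|^2|\hat f(t)|^2dt+\frac1n\int|k(ht)|^2\big(1-|\hat f(t)|^2\big)dt. \tag{7}$$

With $a=|\hat f|^2$, the combined integrand is at least $a(1-a)/(1+(n-1)a)$, so $M_n^*(K,f)>0$.

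Put $\kappa=|\alpha_q(K)|/q!$. Under the assumptions of any of the theorems, $q$ is even and

$$1-k(t)\sim\kappa t^q\quad(t\to0),\qquad c\min(1,t^q)\le1-k(t)\le C\min(1,t^q). \tag{8}$$

Let $\|g\|_*=\int(1+|x|^q)|g|+\|g\|_2$, and let dist denote distance in this norm. By Taylor's formula,

$$|\hat g(t)|\le\|g\|_*\min(1,t^q)\quad\text{if }\alpha_0(g)=\dots=\alpha_{q-1}(g)=0. \tag{9}$$

We write $\varphi_\sigma(x)=\varphi(x/\sigma)/\sigma$. Convolution with $\varphi_0$ means the identity.

**Lemma 1.** *Let $K$ satisfy Condition A. Suppose $L$ is a kernel with $|1-l|^2\le(1+\varepsilon)(1-k)^2$ and $v(L)\le(1+\varepsilon)v(K)$. Then, with $C$ depending only on $K$,*

$$\big(1-Cn^{-1/(2q+1)}\big)M_n(L,h,f)\le(1+\varepsilon)M_n(K,h,f)$$

*for all $n,h,f$. In particular, $\rho(L,K)\le\varepsilon$.*

*Proof.* Let $B$ be the integrated squared bias for $K$ and put $\bar M=B+v(K)/(nh)$. By (7), $M_n(L,h,f)\le(1+\varepsilon)\bar M$. Splitting the integral at $|ht|=\delta\le1$ and using (8), we get

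$$\bar M-M_n(K,h,f)=\frac1{2\pi n}\int k(ht)^2|\hat f(t)|^2dt\le\frac{\delta}{\pi nh}+\frac{CB}{n\delta^{2q}}.$$

Take $\delta=n^{-1/(2q+1)}$. □

For a measure $\nu$ on $\mathbb R\setminus\{0\}$ and $s>0$, define

$$\mathcal J_L(s,\nu)=\int|1-l(st)|^2d\nu(t)+\int|l(st)|^2dt.$$

**Lemma 2.** *Let $K,L$ be kernels. If $\nu$ is finite on compact subsets of $\mathbb R\setminus\{0\}$ and $\mathcal J_K(1,\nu)<\infty$, then*

$$\inf_{s>0}\mathcal J_L(s,\nu)\le\big(1+\rho(L,K)\big)\mathcal J_K(1,\nu). \tag{10}$$

*Proof.* We may assume $\rho(L,K)<\infty$. The functions $|1-l|^2$ and $|1-k|^2$ are even and continuous and have limits at $0$ and $\infty$. They are therefore uniformly continuous functions of $\log|t|$.

**Step 1.** Let $\nu=\sum_i\mu_i\delta_{t_i}$ be a finite sum. By evenness we may take the $t_i$ positive and distinct. Let $f_0(x)=(1-\cos x)/(\pi x^2)$, so that $\hat f_0(t)=(1-|t|)_+$. Put $N_j=(j+j_0)!$, with $j_0$ so large that $\sum_{i,j}(3\mu_i/N_j)^{1/2}\le1$.

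Choose increasing integers $n_j$ inductively, so large that the numbers $h_j=N_j/n_j$ have these properties:

- $h_j\le1/j$;
- the bands $B_{ij}=\{t:||t|-t_i/h_j|\le1\}$ are disjoint from one another and from $[-1,1]$;
- $N_j|1-k(h_jt)|^2\le1/j$ on $[-1,1]$ and on all $B_{ij'}$ with $j'<j$.

Then

$$f(x)=f_0(x)\Big(1+\sum_{i,j}(3\mu_i/N_j)^{1/2}\cos(t_ix/h_j)\Big)$$

is a density bounded by $2f_0$. Its transform vanishes outside $[-1,1]$ and the bands, and $\int_{B_{ij}}|\hat f|^2=\mu_i/N_j$. By (7), uniformly in $s>0$,

$$2\pi N_jM_{n_j}(L,sh_j,f)=N_j\int|1-l(sh_jt)|^2|\hat f(t)|^2dt+\int|l(st)|^2dt+O(h_j).$$

Keeping only the bands of level $j$ and using uniform continuity, we see that this is at least $\mathcal J_L(s,\nu)-o(1)$, uniformly in $s$.

In the same formula for $K$ with $s=1$, the interval $[-1,1]$ and the earlier bands contribute $O(1/j)$. The later bands contribute $O(N_j/N_{j+1})$. Thus $2\pi N_jM_{n_j}(K,h_j,f)\to\mathcal J_K(1,\nu)$, and (10) follows.

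**Step 2.** A compactly supported $\nu$ can be discretized so that $\mathcal J_K(1,\nu)$ and $\mathcal J_L(s,\nu)$ change arbitrarily little, uniformly in $s$. So (10) holds for such $\nu$.

In general, let $\nu_j$ be the restriction of $\nu$ to $1/j\le|t|\le j$, and let $B$ be the right side of (10). Choose $s_j$ with $\mathcal J_L(s_j,\nu_j)\le B+1/j$. The $s_j$ are bounded away from zero. If a subsequence converges to a finite $s$, Fatou's lemma gives $\mathcal J_L(s,\nu)\le B$. If $s_j\to\infty$, it shows that the total mass of $\nu$ is at most $B$. In that case $\mathcal J_L(s,\nu)$ tends to this mass as $s\to\infty$. □

The next lemma is a known extremal problem of Beurling–Selberg type; see [Holt & Vaaler, 1996] for general power weights. We include a short proof for even $q$.

**Lemma 3.** *Let $q=2r$ with $r\ge1$ an integer, and put $A_q=2\pi\,q!\,(q+1)!/(r!)^2$. If $m$ is entire of exponential type at most $1$, and is bounded and nonnegative on $\mathbb R$, then $\int u^qm(u)du\ge A_qm(0)$. There are even probability densities $G\in C_c^\infty(-\frac12,\frac12)$ with $\int u^q\hat G(u)^2du$ arbitrarily close to $A_q$.*

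*Proof.* Assume the integral is finite. By the Fejér–Riesz factorization for functions of exponential type [Boas, 1954, Section 7.5], $m=|g|^2$ on $\mathbb R$ with $g$ entire of type at most $\frac12$. Since $(1+|u|^r)g\in L_2$, the Paley–Wiener theorem gives $g=\hat G$, where $G$ lies in the Sobolev space $H^r(\mathbb R)$ and is supported in $[-\frac12,\frac12]$.

Let $W=(\frac14-x^2)_+^r$. Integration by parts gives

$$\int G^{(r)}W^{(r)}=q!\int G,\qquad\|W^{(r)}\|_2^2=q!\int W=\frac{q!\,(r!)^2}{(q+1)!}.$$

By the Cauchy–Schwarz inequality, $\int u^qm=2\pi\|G^{(r)}\|_2^2\ge A_q|\int G|^2=A_qm(0)$. Equality holds for $G=W/\int W$. Contracting this density slightly and mollifying it proves the last claim. □

Under Condition A, let $d\nu_0=k(1-k)^{-1}dt$. This is the spectrum for which $k$ is the Watson–Leadbetter optimal multiplier. Indeed, for complex $z$,

$$\frac k{1-k}|1-z|^2+|z|^2=k+\frac{|z-k|^2}{1-k}. \tag{11}$$

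Therefore $\mathcal J_K(1,\nu_0)=\int k$. For $L\in\mathcal L_\theta$ we also have $\|l\|_2=\|k\|_2$, so

$$\mathcal J_L(s,\nu_0)-\int k\ \ge\ \|l(s\,\cdot)-k\|_2^2\ \ge\ (s^{-1/2}-1)^2\|k\|_2^2. \tag{12}$$

**Lemma 4.** *Let $K$ satisfy Condition A. Suppose $L_j\in\mathcal L_\theta$, $R_j\to\infty$ and $\int_{|x|>R_j}|x^qL_j|\to0$. Then*

$$\liminf_j R_j^{q+1}\rho(L_j,K)\ge(1-\theta)\Gamma(K).$$

*Proof.* By (10) and (12), $\rho(L_j,K)\ge0$. Passing to a subsequence, we may assume that $R_j^{q+1}\rho(L_j,K)\to\lambda<\infty$.

**Step 1.** Let $w\ge0$ be bounded and measurable, with $w=1$ outside a compact subset of $\mathbb R\setminus\{0\}$. Apply Lemma 2 to $d\nu=w(R_jt)d\nu_0$. Since $\mathcal J_K(1,\nu)\to\int k$, there are $s_j$, depending on $w$, such that

$$\mathcal J_{L_j}(s_j,\nu)-\mathcal J_K(1,\nu)\le\Big(\lambda\int k+o(1)\Big)R_j^{-q-1}. \tag{13}$$

With $z=l_j(s_jt)$, the left side is the integral of

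$$w(R_jt)\frac k{1-k}\big(|1-z|^2-(1-k)^2\big)+|z|^2-k^2.$$

Where $w(R_jt)=1$, this is at least $|z-k|^2$ by (11). On the remaining set, which has measure $O(1/R_j)$, it is at least $\frac12|z-k|^2-C$. Hence $\|l_j(s_j\,\cdot)-k\|_2\to0$, and $s_j\to1$ by (12).

Put

$$F_j(u)=\frac{R_j^q}{\kappa}\big(1-l_j(u/R_j)\big),\qquad Q_j(u)=\frac{R_j^q}{\kappa}\big(1-k(u/R_j)\big),\qquad\Lambda=\frac\lambda\kappa\int k.$$

By (8), $Q_j(u)\le Cu^q$ and $Q_j(u)\to u^q$ locally uniformly. Using (11) and substituting $t=u/R_j$, we rewrite (13) as

$$\int\frac{|F_j(s_ju)-Q_j(u)|^2}{Q_j(u)}du+\int(w(u)-1)\,k(u/R_j)\,\frac{|F_j(s_ju)|^2-Q_j(u)^2}{Q_j(u)}du\le\Lambda+o(1). \tag{14}$$

**Step 2.** Taking $w\equiv1$ in (14) shows that $(F_j)$ is bounded in $L_2((1+|u|)^{-2q-2}du)$. Define

$$H_j(u)=\frac{R_j^q}\kappa\Big(1-\int_{|x|\le R_j}e^{iux/R_j}L_j(x)dx\Big).$$

The tail assumption gives $\sup_{\mathbb R}|F_j-H_j|\to0$ and $|H_j^{(q)}(0)|\le\theta q!+o(1)$. Pass to a subsequence along which $H_j$ converges weakly in the weighted space, with limit $H$.

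Each $H_j$ is the Fourier transform of a finite signed measure on $[-1,1]$. So $H_j=H_j*\Phi$ for a fixed Schwartz function $\Phi$ with $\hat\Phi=1$ near $[-1,1]$. Consequently $H_j\to H$ locally uniformly on $\mathbb R$, together with all derivatives. The spectrum of $H$ lies in $[-1,1]$, so $H$ is entire of exponential type at most $1$ by the Paley–Wiener–Schwartz theorem. Also $|H^{(q)}(0)|\le\theta q!$.

**Step 3.** The limit $H$ does not depend on $w$, and $F_j(s_ju)\to H(u)$ locally uniformly whenever $s_j\to1$. Apply Fatou's lemma to the first integral in (14) and uniform convergence to the second. For every $w$ allowed in Step 1,

$$\int\frac{|H(u)-u^q|^2}{u^q}du+\int(w(u)-1)\frac{|H(u)|^2-u^{2q}}{u^q}du\le\Lambda. \tag{15}$$

Since $w$ may be arbitrarily large on any compact interval avoiding $0$, this forces $|H(u)|\le u^q$ on $\mathbb R$. Thus $Z(u)=H(u)/u^q$ extends to an entire function of type at most $1$, with $|Z|\le1$ on $\mathbb R$ and $|Z(0)|\le\theta$. The function $m(z)=1-\frac12\big(Z(z)+\overline{Z(\bar z)}\big)$ satisfies the assumptions of Lemma 3, and $m(0)\ge1-\theta$.

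Now take $w=0$ on $1/U\le|u|\le U$ and $w=1$ elsewhere. On that set the two integrands in (15) add up to $2u^qm(u)$. Off it their sum is nonnegative. Letting $U\to\infty$ gives

$$\Lambda\ge2\int u^qm\ge2(1-\theta)A_q.$$

Since $2\kappa A_q/\int k=\Gamma(K)$, the lemma follows. □

The next lemma gives the matching construction.

**Lemma 5.** *Let $K$ satisfy Condition A and let $\lambda>(1-\theta)\Gamma(K)$. There are $\tau>0$ and smooth functions $D_R$, supported in $[-R,R]$ and with $\|D_R\|_1=O(1)$, that have the following property.*

*Let $R\to\infty$, possibly along a sequence. Let numbers $\sigma\ge0$ and linear spaces $\mathcal V$ of real functions depend on $R$ in such a way that*

$$\operatorname{dist}(K,\mathcal V)+\operatorname{dist}(D_R*\varphi_\sigma,\mathcal V)=o(R^{-q-1}), \tag{16}$$

$$\operatorname{dist}(g,\mathcal V)\to0\quad\text{for }g=\varphi_\tau,\ K*\varphi_\tau,\ \varphi,\ x\varphi,\dots,x^q\varphi. \tag{17}$$

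*Then for large $R$ there are $L^1\in\mathcal V$ and $s=1+o(1)$ such that $L(x)=L^1(x/s)/s$ belongs to $\mathcal L_\theta$ and $\rho(L,K)\le(\lambda+o(1))R^{-q-1}$.*

*Proof.* **Step 1.** Take $\theta'=0$ if $\theta=0$, and otherwise take $\theta'\in(0,\theta)$ close to $\theta$. As $\tau\downarrow0$, $\int k^2+\int k(1-k)\hat\varphi_\tau\to\int k$. By Lemma 3 we can therefore fix $\theta'$, $\tau$ and $G$ so that

$$\lambda\Big(\int k^2+\int k(1-k)\hat\varphi_\tau\Big)>2(1-\theta')\kappa\int u^q\hat G(u)^2du. \tag{18}$$

Put $\varepsilon=\lambda R^{-q-1}$ and define $D_R$ by

$$\hat D_R(t)=(1-\theta'+\varepsilon/2)\,\kappa t^q\hat G(Rt)^2.$$

This function is a bounded multiple of the $q$th derivative of $(G*G)(x/R)/R$, so it has the stated support and norm. Let

$$L^0=K+D_R*\varphi_\sigma-\frac\varepsilon2(\varphi_\tau-K*\varphi_\tau).$$

With $d=\hat D_R\hat\varphi_\sigma$ we have

$$1-l^0=(1-k)\big(1+\tfrac\varepsilon2\hat\varphi_\tau\big)-d.$$

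In particular, $1-l^0(t)=\theta'\kappa t^q+o(t^q)$. So $L^0$ is a kernel whose moments of orders $1,\dots,q-1$ vanish, and $\alpha_q(L^0)=\theta'\alpha_q(K)$.

The following estimates are uniform in $\sigma$, because $0\le d\le\hat D_R$. On a fixed neighbourhood of $0$ we have $\kappa t^q\le\frac32(1-k)$. Outside it, $1-k\ge c$ while $d=O(R^{-q})$. Hence $d\le2(1-k)$ everywhere for large $R$, and

$$|1-l^0|\le(1+\varepsilon/2)(1-k). \tag{19}$$

Moreover, $\int d^2=O(R^{-2q-1})=o(\varepsilon)$. Thus $\|L^0-K\|_2\to0$ and, by (18), for large $R$

$$\int(l^0)^2\le\int k^2+2\int\hat D_R-\varepsilon\int k(1-k)\hat\varphi_\tau+o(\varepsilon)\le(1+\varepsilon)\int k^2. \tag{20}$$

**Step 2.** By (16) and (17), some element of $\mathcal V$ is within $o(\varepsilon)$ of $L^0$. Choose also elements of $\mathcal V$ converging to $x^j\varphi$, $0\le j\le q$. The matrix of their moments of orders $0,\dots,q$ converges to the positive definite matrix $(\alpha_{i+j}(\varphi))$. Adding a combination of them with coefficients $o(\varepsilon)$, we obtain $L^1\in\mathcal V$ with $\|L^1-L^0\|_*=o(\varepsilon)$ and the same moments of orders $0,\dots,q$ as $L^0$.

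By (8) and (9), $|l^1-l^0|\le o(\varepsilon)(1-k)$. Together with (19), (20) and Lemma 1, this gives $\rho(L^1,K)\le\varepsilon+o(\varepsilon)$.

Finally take $s=v(L^1)/v(K)\to1$. Then $v(L)=v(K)$ and $\alpha_q(L)=s^q\theta'\alpha_q(K)$, so $L\in\mathcal L_\theta$ for large $R$. Rescaling does not change the cost. □

**Proof of Theorem 1.** If $\rho(L,K)\le0$ for some $L\in\mathcal L_\theta$, then (10) and (12) give $s_j\to1$ with $\|l(s_j\,\cdot)-k\|_2\to0$. So $L=K$ almost everywhere, which contradicts $\theta<1$.

The asymptotic lower bound follows from Lemma 4.

For the upper bound, apply Lemma 5 with $\sigma=0$ and $\mathcal V=\{P(x)(R^2-x^2)_+:P\text{ a polynomial}\}$. This space is dense in $L_2[-R,R]$, so $\operatorname{dist}(g,\mathcal V)=\|g1_{\{|x|>R\}}\|_*$. This gives (17) and $\operatorname{dist}(D_R,\mathcal V)=0$. Since $K$ is bounded and $\beta_{2q+2}(K)<\infty$,

$$\int_{|x|>R}(1+|x|^q)|K|=o(R^{-q-2}),\qquad\int_{|x|>R}K^2=o(R^{-2q-2}).$$

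So (16) holds. The resulting kernel has the required form, with $b=R(1+o(1))$. To ensure $b\le R$, use $(1-\eta)R$ in place of $R$. Then let $\eta\downarrow0$ and $\lambda\downarrow(1-\theta)\Gamma(K)$. □

For Theorem 2, write $\mathcal V_{N,\sigma}=\{P(x)e^{-x^2/(2\sigma^2)}:\deg P\le N\}$. Complex coefficients are allowed when complex functions are approximated. For a real target we take the real part of the approximation.

**Lemma 6.** *Fix $0<\eta<1$. With constants depending only on $\eta$ and $q$, the following statements hold.*

*(a) If $g\in\mathcal V_{N,1}$ and $|y|\ge(1+\eta)\sqrt{2N}$, then $|g(y)|+|\hat g(y)|\le Ce^{-cy^2}\|g\|_2$.*

*(b) If $1\le\sigma\le N$ and $b$ is real with $|b|\le(1-\eta)\sqrt{2N}$, then $e^{-(x/\sigma-b)^2/2}$ and $e^{ibx/\sigma}e^{-x^2/(2\sigma^2)}$ are within distance $Ce^{-cN}$ of $\mathcal V_{N,\sigma}$.*

*Proof.* The orthonormal Hermite functions $\psi_0,\dots,\psi_N$ span $\mathcal V_{N,1}$, and this space is invariant under the Fourier transform. By Mehler's formula, for $\xi>0$,

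$$\sum_{j\le N}\psi_j(y)^2\le e^{2\xi N}\sum_{j\ge0}e^{-2\xi j}\psi_j(y)^2=\frac{\exp(2\xi N-y^2\tanh\xi)}{\sqrt{\pi(1-e^{-4\xi})}}.$$

Choose $\xi$ with $\tanh\xi>\xi/(1+\eta)^2$. The Cauchy–Schwarz inequality now gives (a).

For both $e^{-(y-b)^2/2}$ and $e^{iby-y^2/2}$, the $j$th Hermite coefficient has squared modulus $\sqrt\pi\,e^{-b^2/2}(b^2/2)^j/j!$. Since $b^2/2\le(1-\eta)^2N$, the Poisson tail bound makes this at most $Ce^{-cj}$ for $j>N$. The three-term recurrence for $\psi_j$ gives

$$\|\psi_j(\cdot/\sigma)\|_*\le C\sigma^{q+1}\|(1+|y|^{q+1})\psi_j\|_2\le C(\sigma j)^{q+1}.$$

Summing over $j>N$ proves (b). □

**Proof of Theorem 2.** Put $T_N=\sqrt{2(q+1)\log N}$ and $R_N=2N/T_N$. We must show that the infimum is asymptotic to $(1-\theta)\Gamma(K)R_N^{-q-1}$. Fix $0<\eta<1$.

**Step 1.** For the lower bound, it suffices to consider $L_N\in\mathcal L_\theta\cap\mathcal V_{N,\sigma}$, with $\sigma$ depending on $N$, along a subsequence on which $\rho(L_N,K)=O(R_N^{-q-1})$. We claim that eventually

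$$\sigma<\sigma_N:=\frac{(1+\eta)\sqrt{2N}}{(1-\eta)^2T_N}. \tag{21}$$

Put

$$T=(1-\eta)T_N,\qquad\mu=\big((1-\eta)^{-1/2}-1\big)^2\|k\|_2^2,\qquad\zeta=\sup_{t\ge(1-\eta)T}|l_N(t)|,$$

and take $\nu=\nu_0+\mu\delta_T$. For $s<1-\eta$, (12) gives $\mathcal J_{L_N}(s,\nu)\ge\int k+\mu$. For $s\ge1-\eta$, (12) and the atom at $T$ give $\mathcal J_{L_N}(s,\nu)\ge\int k+\mu(1-2\zeta)$. On the other hand, $\mathcal J_K(1,\nu)\le\int k+\mu(1-k(T))$. Lemma 2 and (3) yield

$$N^{-(q+1)(1-\eta)^2}\le k(T)\le2\zeta+C\rho(L_N,K)\le2\zeta+N^{-q-1+o(1)}. \tag{22}$$

Write $L_N(x)=g(x/\sigma)$, so that $\|g\|_2^2=v(K)/\sigma$ and $l_N(t)=\sigma\hat g(\sigma t)$. If $\sigma\ge\sigma_N$ and $N$ is large, Lemma 6(a) gives

$$\zeta\le C\sigma^{1/2}e^{-c\sigma^2}\le Ce^{-cN/\log N}.$$

This contradicts (22) and proves (21).

**Step 2.** Let $R=(1+\eta)\sigma_N\sqrt{2N}=(1+\eta)^2(1-\eta)^{-2}R_N$. By (21) and Lemma 6(a),

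$$\int_{|x|>R}|x^qL_N|\le C\sigma_N^{q+1/2}\int_{|y|>\sqrt{2N}}y^qe^{-cy^2}dy\to0.$$

Lemma 4 applies with this $R$. Letting $\eta\downarrow0$ proves the lower bound.

**Step 3.** For the upper bound, now set

$$T=(1+\eta)T_N,\qquad\sigma=\frac{(1-\eta)\sqrt{2N}}{T+1},\qquad R=(1-\eta)\sigma\sqrt{2N}\sim\frac{(1-\eta)^2}{1+\eta}R_N.$$

We verify (16) and (17) for $\mathcal V=\mathcal V_{N,\sigma}$. The function $D_R*\varphi_\sigma$ is an integral of translates of $\varphi_\sigma$ by at most $R$, against a signed measure of bounded total variation. By Lemma 6(b), its distance from $\mathcal V$ is $O(e^{-cN})$.

Every other function in (16) and (17) has the form $g(x)=Q(x)e^{-x^2/(2\omega^2)}$, with a fixed polynomial $Q$ and a fixed $\omega>0$. Write $g(x)=g_\sigma(x)e^{-x^2/(2\sigma^2)}$. Since $\sigma\to\infty$, for large $N$ the transform $\hat g_\sigma$ is a polynomial of fixed degree with bounded coefficients times $e^{-\omega_\sigma^2t^2/2}$. Here $\omega_\sigma^{-2}=\omega^{-2}-\sigma^{-2}$, so $\omega_\sigma\ge\omega$.

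Let $\chi$ be a smooth cutoff that equals $1$ on $[-T,T]$ and $0$ outside $[-T-1,T+1]$, with derivatives bounded independently of $T$. Split $g_\sigma=g_1+g_2$, where $\hat g_1=\chi\hat g_\sigma$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|g_2e^{-x^2/(2\sigma^2)}\|_*\le\|g_2\|_*\le C\|(1-\chi)\hat g_\sigma\|_{H^{q+1}}\le CT^Ce^{-\omega^2T^2/2}.$$

By Fourier inversion, $g_1e^{-x^2/(2\sigma^2)}$ is an integral of the modulated Gaussians in Lemma 6(b), with $|b|\le\sigma(T+1)=(1-\eta)\sqrt{2N}$, against a complex measure of bounded total variation. Hence

$$\operatorname{dist}(g,\mathcal V)\le CT^Ce^{-\omega^2T^2/2}+Ce^{-cN}.$$

This proves (17). For $g=K$ we have $\omega=1$, and the bound is $N^{-(q+1)(1+\eta)^2+o(1)}=o(R^{-q-1})$. This proves (16).

The set $\mathcal G_N$ is invariant under rescaling. So Lemma 5 gives $L\in\mathcal L_\theta\cap\mathcal G_N$ with $\rho(L,K)\le(\lambda+o(1))R^{-q-1}$. Let $\eta\downarrow0$ and $\lambda\downarrow(1-\theta)\Gamma(K)$. □

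**Proof of Theorem 3.** For a real integrable $w$, put $I_w(x)=\int(1-\cos tx)w(t)dt$. Then

$$|I_w(x)|\le2\min(1,x^2)\int(1+t^2)|w(t)|dt. \tag{23}$$

Call $w$ *good* if $I_w(x)\ge c\min(1,x^2)$ for some $c>0$ and all $x$. A nonnegative $w$ with positive integral is good. Indeed, $I_w$ is then continuous and positive off $0$, it tends to $\int w$ at infinity, and $\liminf_{x\to0}I_w(x)/x^2>0$ by Fatou's lemma. By (23), goodness survives perturbations that are small in $L_1((1+t^2)dt)$.

**Step 1.** We first build a kernel of the form

$$1-l^0=(1-k)(1-m),$$

a product of the kind used in twicing [Stuetzle & Mittal, 1979]. Let $\mathcal F$ be the algebra of Fourier transforms of real even functions in $C_c^\infty$. For $m\in\mathcal F$, put

$$w[m]=k^2-(l^0)^2=-2k(1-k)m-(1-k)^2m^2.$$

Choose a nonzero real even $g_0\in C_c^\infty$ supported in $\{k<0\}$. Then $-k(1-k)g_0^2$ is good. Approximating $g_0$ in the Schwartz space, we find $g\in\mathcal F$ such that $-k(1-k)g^2$ is good. If $m_0$ is a sufficiently small positive multiple of $g^2$, then $0\le m_0\le1$ and, by (23), $w[m_0]$ is good.

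Let $G$ be an even probability density in $C_c^\infty$, and put $g_1(t)=\int_1^2\hat G(st)^2ds$. Then $g_1\in\mathcal F$ and $g_1(t)=1+O(t^2)$. Also $0<g_1\le1$, where positivity follows from the analyticity of $\hat G$. For $A\ge1$, define $m_1\in\mathcal F$ by

$$1-m_1(t)=(1-m_0(t))(1-g_1(At))^p.$$

We have $0<m_1\le1$, $m_1(t)=1+O(t^{2p})$ and $|m_1(t)-m_0(t)|\le p\,g_1(At)$. The last bound lets us fix $A$ so large that $w[m_1]$ is good.

Take $m=(1-\theta)m_1$ and $w=w[m]$. Since $w\ge(1-\theta)w[m_1]$, the function $w$ is good. The resulting even kernel $L^0$ satisfies $L^0-K\in C_c^\infty$. It also satisfies (5), because $1-l^0=\theta(1-k)+O(t^{2p})$ and $\int w=\lim_{x\to\infty}I_w(x)>0$.

**Step 2.** Fix $R$ with $\operatorname{supp}L^0\subset[-R,R]$. Consider the Bernstein polynomials of $L^0$ on this interval, extended by zero. They are even, vanish at $\pm R$ and converge uniformly to $L^0$. The Bernstein operator increases neither the supremum nor the total variation of the derivative. So their derivatives have uniformly bounded variation on $\mathbb R$.

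The moment matrix of $(R^2-x^2)_+$ is positive definite. We can therefore restore the moments of orders $0,\dots,p$ by adding $(R^2-x^2)_+$ times an even polynomial of degree at most $p$, whose coefficients tend to zero. This gives kernels $L_j$ of the required form, which satisfy (5) for large $j$. By (9) and two integrations by parts,

$$|l_j-l^0|\le\delta_j\min(1,t^q),\qquad|l_j|+|l^0|+|k|\le C\min(1,t^{-2}), \tag{24}$$

where $\delta_j\to0$.

**Step 3.** The approximation may increase the bias at high frequencies. We compensate by using a smaller bandwidth with small probability. Since $(1-l^0)^2\le(1-k)^2$,

$$\int_0^\infty\big(2l^0-(l^0)^2\big)\ge\int_0^\infty(2k-k^2)=\pi\big(2K(0)-v(K)\big)>0.$$

By (24) and dominated convergence, there is $\gamma\in(1,2)$ such that

$$B=\int_0^\infty\big(2l^0(u)-l^0(u)^2\big)u^{\gamma-1}du>0.$$

Let $U$ have density $\gamma u^{\gamma-1}$ on $(0,1)$. Then $EU^{-1}<\infty$ and, for $t>0$,

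$$E\big(1-l_j(Ut)\big)^2=1-\gamma t^{-\gamma}\int_0^t\big(2l_j(u)-l_j(u)^2\big)u^{\gamma-1}du.$$

The last integral tends to $B$ as $j,t\to\infty$ jointly. Also $(1-k)^2\ge1-Ct^{-2}$. So there is $t_0\ge2$ such that, for all large $j$,

$$E\big(1-l_j(Ut)\big)^2\le(1-k(t))^2-\tfrac12B|t|^{-\gamma},\qquad|t|\ge t_0. \tag{25}$$

On the same range, (24) gives

$$(1-l_j)^2\le(1-k)^2+C\min(\delta_j,t^{-2})\le(1-k)^2+C\delta_j^{1-\gamma/2}|t|^{-\gamma}. \tag{26}$$

On $|t|\le t_0$ the function $m$ is bounded away from zero. By (8) and (24), there are $\eta>0$ and $C_0$ such that on this interval, for all large $j$,

$$(1-l_j)^2\le(1-2\eta)(1-k)^2,\qquad E\big(1-l_j(Ut)\big)^2\le C_0(1-k(t))^2. \tag{27}$$

Let $S$ have the law of $U$ with probability $\varepsilon$, and equal $1$ otherwise. If $0<\varepsilon<\min(1,\eta/C_0)$ and $j$ is large enough in terms of $\varepsilon$, then (25)–(27) give

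$$E\big(1-l_j(St)\big)^2\le\big(1-\eta1_{\{|t|\le t_0\}}\big)(1-k(t))^2\quad\text{for all }t. \tag{28}$$

Furthermore,

$$\Delta:=\int\big|E\,l_j(St)^2-l^0(t)^2\big|dt\le\int\big|l_j^2-(l^0)^2\big|+\varepsilon(1+EU^{-1})\int l_j^2.$$

By choosing first $\varepsilon$ and then $j$, we can make $\Delta$ arbitrarily small while retaining (28).

**Step 4.** Fix $n,h,f$ and put $a(t)=|\hat f(t/h)|^2$. Then $1-a(t)=E[1-\cos tY]$, where $Y=(X_1-X_2)/h$. Since $w$ is good, (23) applied to $1_{[1,2]}$ gives

$$\int(1-a)w=E\,I_w(Y)\ge c\,E\,I_{1_{[1,2]}}(Y)=c\int_1^2(1-a).$$

By (7), (8) and (28),

$$\begin{aligned}2\pi nh\big[M_n(K,h,f)-E\,M_n(L_j,Sh,f)\big]&\ge n\eta\int_1^2a(1-k)^2+\int(1-a)w-\Delta\\&\ge c\int_1^2a+c\int_1^2(1-a)-\Delta=c-\Delta.\end{aligned}$$

The constant $c$ does not depend on $n,h,f,\varepsilon$ or $j$. Choose $\varepsilon$ and $j$ so that (5) and (28) hold and $\Delta<c$. Then $L=L_j$ satisfies (6).

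Finally, $M_n^*(L,f)\le E\,M_n(L,Sh,f)$ for every $h$. Taking the infimum over $h$ in (6) proves the last assertion. □
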